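# A Memoryless Throughput-Optimal Power Control Rule for Wireless Networks with Symmetric Gains and Interference-Convex Links

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask whether transmitters that see only their own backlog and interference can do as well as a centralized controller. We assume symmetric cross gains, no peak power limit, and success probabilities that are convex in the interference, which holds for every monotone success curve under Rayleigh fading of the direct path. We show that the nonconvex centralized power allocation problem then has exactly the same maximizers as a pairwise potential that each link can climb using its own interference reading. This yields a randomized rule with no memory, no messages, and no knowledge of cross gains or arrival rates. With unsynchronized slots of exponential length, the rule stabilizes every Bernoulli load in the interior of the centralized capacity region. As its single parameter tends to zero, its average power, weighted by the noise floors, tends to the centralized minimum. Both conclusions extend to asymmetric gains if receivers emit a busy tone whose power is not counted. No useful delay bound is claimed.**

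***Index Terms*—Gibbs sampling, implicit coordination, throughput optimality, wireless power control.**

## I. Introduction

Power control for voice traffic rests on the theorem of Foschini and Miljanic [2]. If a set of signal-to-interference ratio (SIR) targets can be met at all, a simple local rule meets it, and with the least possible power.

Packet traffic is harder because packets can wait. Strongly coupled links should take turns, weakly coupled links should transmit together, and the right mixture depends on all gains and loads. A centralized controller can find this mixture by repeatedly solving a backlog-weighted optimization problem [4], [5], but that problem is nonconvex and involves the whole network.

Bambos and Kandukuri [3] proposed that each transmitter choose its power as a function of two local numbers, its backlog and its interference. Vengerov, Bambos, and Berenji [1] tuned such policies by reinforcement learning. In their simulations the transmitters learned to take turns instead of escalating their powers. Their analysis covers one transmitter, and leaves open whether policies of this form can match a centralized controller. Chaporkar and Proutiere [12] later remarked that the optimality of backlog–interference schemes had not been established.

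Existing optimal schemes need either a simpler channel or more information. When interference is described by a conflict graph, adaptive carrier sensing is throughput optimal [6]–[8], because the max-weight problem then has only pairwise interactions. In the SIR model, the globally optimal methods of [9]–[11] exchange messages, as does the interference pricing of [13]. The algorithms of [12] need no messages and allow asymmetric gains. They store an on/off pattern over a frame and search among such patterns, and they address throughput but not power. Local methods that exploit symmetric gains appear in [14], [15], where the quantity minimized is the total interference, a proxy for performance.

We show that no proxy is needed. Suppose that the cross gains are symmetric, success probabilities are convex in the interference, and power is not capped. Then the centralized problem is *exactly* a pairwise problem (Theorem 1). In its solution each link acts selfishly, except that it charges itself a price per unit of power equal to the interference it hears. With unsynchronized exponential slots, a randomized version of this behavior is throughput optimal and approaches the minimum noise-weighted power (Theorem 2). To the best of our knowledge, this is the first such guarantee in the SIR model for a rule that depends only on the current backlog and interference.

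Section II formulates the problem and Section III derives the potential. Section IV describes the rule, whose convergence properties are proved in Section V. Section VI treats asymmetric gains and a nonconvex success function. Section VII discusses the results and their limits, and Section VIII concludes.

## II. Problem Formulation

There are $n$ links, with power vector $p\in[0,\infty)^n$. As in [1], there is no peak power limit, and receiver $i$ hears the interference

$$I_i(p)=\eta_i+\sum_j G_{ij}p_j ,\tag{1}$$

where $\eta_i>0$, $G_{ij}\ge0$ and $G_{ii}=0$. A packet on link $i$ succeeds with probability $s_i(p_i/I_i(p))$. The function $s_i:[0,\infty)\to[0,1]$ includes the direct gain. It is continuous and nondecreasing, with $s_i(0)=0$. We write $s(p)$ for the vector of success probabilities. We make two assumptions.

A1) $G_{ij}=G_{ji}$ for all $i,j$.

A2) For each $i$, the function $r\mapsto s_i(1/r)$ is convex on $(0,\infty)$.

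Assumption A1 holds in the dynamic program and the multilink experiments of [1]. If $d_iG_{ij}=d_jG_{ji}$ for some positive $d_i$, we obtain A1 by multiplying $I_i$ by $d_i$ and rescaling $s_i$. This covers every single-cell uplink, where $G_{ij}$ depends only on $j$ for $i\ne j$.

Assumption A2 says that the success probability is convex in the interference. Suppose that a packet is decoded when its instantaneous SIR exceeds a random threshold $\Theta>0$, which describes any monotone success curve. Under Rayleigh fading of the direct path, unknown to the transmitter, $s_i(\gamma)=\mathbb E\,e^{-\Theta/\gamma}$, and A2 holds. For the curve $1-e^{-\gamma/\delta}$ of [1], this average is

$$s_i(\gamma)=\frac{\gamma}{\delta+\gamma}.\tag{2}$$

The same curve without fading violates A2 and is treated in Section VI.

The links are not synchronized, and their slots have independent exponential lengths of equal mean. We index time by slot endings. At step $t=0,1,\dots$, one link $i$ is selected uniformly at random, independently of the past, and three things happen in order.

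1. Its head packet, if any, is delivered with probability $s_i(p_i/I_i(p))$.
2. Independently, a packet joins its unlimited buffer with probability $\lambda_i$.
3. It observes its backlog $b_i$ and its interference, and chooses the power for its next slot.

A link with an empty buffer still radiates, and pays for, the power it chose. We measure power by $\eta\cdot p$, which is proportional to the total power when the noise floors are equal. With $|b|=\sum_ib_i$, define

$$\bar B=\limsup_{t\to\infty}\frac1t\sum_{u<t}\mathbb E|b(u)|,\qquad \bar P=\limsup_{t\to\infty}\frac1t\sum_{u<t}\mathbb E\,\eta\cdot p(u).$$

A policy is *stable* if $\bar B<\infty$.

Our benchmark is a centralized controller that knows all parameters and the whole past. It may reset all powers before each selection. Let

$$P(\lambda)=\inf\{\mathbb E\,\eta\cdot p:\ \mathbb E\,s(p)\ge\lambda\},\tag{3}$$

where the infimum is over random vectors $p$ with finitely many values. The *capacity region* is $\Lambda=\{\lambda\ge0:P(\lambda)<\infty\}$. The function $P$ is convex, and hence continuous on the interior of $\Lambda$. The following bound is standard [4], [5].

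*Proposition 1:* If a centralized policy is stable, then $\lambda$ lies in the closure of $\Lambda$. If $\lambda$ is an interior point, then also $\bar P\ge P(\lambda)$.

*Proof:* Stability gives a sequence of times along which $\mathbb E|b(t)|/t\to0$. Along it, the time average of $\mathbb E\,s(p(u))$ is at least $\lambda-o(1)$. By Carathéodory's theorem, the time average of $\mathbb E(s(p),\eta\cdot p)$, when finite, is also the mean under a distribution with finitely many values. The same holds for $\mathbb E\,s(p)$ alone. Both claims follow from (3) and the continuity of $P$. **Q.E.D.**

## III. Potential Function Solution

Let $X_i\ge0$ be the value of delivering a packet on link $i$. The centralized policies of [4], [5] repeatedly maximize a function of the form

$$W(p)=\sum_iX_i\,s_i\!\left(\frac{p_i}{I_i(p)}\right)-\eta\cdot p .\tag{4}$$

Let $W^*$ be its maximum. The effect of $p_i$ on $W$ depends on the weights, powers and interference levels of all the links that $i$ disturbs. Link $i$ observes none of these.

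Define

$$h_i(X,v)=\inf_{\gamma>0}\left\{Xs_i(\gamma)+\frac{v^2}{\gamma}\right\},\qquad X,v\ge0,\tag{5}$$

and the *potential*

$$\Psi(p)=\sum_ih_i(X_i,p_i)-2\eta\cdot p-p^TGp .\tag{6}$$

Since $0\le s_i\le1$ and $s_i(0+)=0$, we have

$$h_i(X,0)=0,\qquad 0\le h_i(X,v)\le X,\qquad |h_i(X,v)-h_i(X',v)|\le|X-X'| .\tag{7}$$

Also, $h_i(c^2X,cv)=c^2h_i(X,v)$ for $c>0$. As an infimum of affine functions of $v^2$, $h_i$ is concave and upper semicontinuous in $v^2$. Together with (7), this makes $h_i$ jointly continuous.

*Theorem 1:* Under A1 and A2, $\Psi(p)\le W(p)$ for all $p\ge0$. The two functions have the same maximum and the same set of maximizers.

*Proof:* For $p,q\ge0$ let

$$\begin{aligned}\Phi(p,q)&=\sum_i\Big[h_i\big(X_i,\sqrt{p_iq_i}\big)-q_iI_i(p)\Big]-\eta\cdot p\\&=\sum_ih_i\big(X_i,\sqrt{p_iq_i}\big)-\eta\cdot(p+q)-q^TGp .\end{aligned}\tag{8}$$

We first show, without using A1, that

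$$\max_{q\ge0}\Phi(p,q)=W(p).\tag{9}$$

If $p_i=0$, the $i$th bracket in (8) has maximum $0=X_is_i(0)$. If $p_i>0$, the choice $\gamma=p_i/I_i$ in (5) shows that the bracket is at most $X_is_i(p_i/I_i)$. By A2, the nonincreasing function $r\mapsto X_is_i(1/r)$ has a supporting line at $r=I_i/p_i$, of slope $-a\le0$. For $q_i=a/p_i$ the infimum in (5) is therefore attained at $\gamma=p_i/I_i$, and the bound is met. This proves (9). In particular, $\Psi(p)=\Phi(p,p)\le W(p)$.

Now put $v_i=\sqrt{p_iq_i}$. By A1 and the arithmetic–geometric mean inequality,

$$q^TGp=\tfrac12\sum_{i,j}G_{ij}(q_ip_j+q_jp_i)\ge v^TGv,\qquad \eta\cdot(p+q)\ge2\eta\cdot v .$$

The second inequality is strict unless $p=q$. Hence $\Phi(p,q)\le\Psi(v)$, with equality only if $p=q=v$.

The function $W$ is continuous and tends to $-\infty$ as $p$ grows, so it has a maximizer $p$. Choose $q$ attaining (9). Then

$$W^*=\Phi(p,q)\le\Psi(v)\le W(v)\le W^*.$$

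Equality holds throughout, so $v=p$ and $\max\Psi=\Psi(p)=W^*$. Conversely, every maximizer of $\Psi$ maximizes $W$, because $\Psi\le W$. **Q.E.D.**

The proof applies equally to the Shannon rate $s_i(\gamma)=\log(1+\gamma)$. For that rate, (9) is the interference-conjugate transform of Khan [16], and the $q_i$ are the interference prices of [13]. The exchange of $p$ and $q$ is a form of uplink–downlink duality [17]. The step we add is the restriction to the diagonal $q=p$, which loses nothing and removes the prices altogether.

The benefit is that, under A1,

$$\Psi(p)=h_i(X_i,p_i)-2p_iI_i(p)+(\text{terms not involving }p_i).\tag{10}$$

Link $i$ can thus evaluate the effect on $\Psi$ of any change in its own power from $X_i$ and $I_i$ alone.

Applying Theorem 1 to a single link with noise $I$ shows that the maximizers of $h_i(X,y)-2yI$ over $y\ge0$ are those of

$$Xs_i(y/I)-yI .\tag{11}$$

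The policy of [3] maximizes the same expression with a constant price per unit of power. In (11) the price is the interference itself.

## IV. The Interference-Priced Rule

The rule has one parameter, a unit of power $\sigma>0$ common to all links. Powers are taken from $\sigma\mathcal L$, where $\mathcal L$ is the ladder

$$\mathcal L=\{0\}\cup\{e^{\sqrt k}:k=0,1,2,\dots\}.$$

The ratio of consecutive positive rungs tends to one, yet there are at most $2+\log^2R$ rungs in $[0,R]$ for $R\ge1$.

A backlog $b$ is given the weight

$$f(b)=\sqrt{\log(1+b)} .$$

This function is concave and increasing with $f(0)=0$, so

$$|f(b)-f(b')|\le f(|b-b'|).\tag{12}$$

*Interference-priced (IP) rule:* When link $i$ ends a slot with backlog $b$ and interference reading $\hat I$, it chooses the power $\sigma y$, $y\in\mathcal L$, with probability proportional to

$$\exp\Big\{h_i(f(b),y)-2y\hat I/\sigma-y^{3/2}\Big\}.\tag{13}$$

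The link needs to know only $\sigma$ and its own function $s_i$. It does not use its previous power. The term $y^{3/2}$ suppresses very large powers and is of lower order in the analysis.

The reading need not be exact. We require only that $\hat I\ge0$ and $|\hat I-I_i|\le\Delta\sigma$ for a fixed constant $\Delta$. The error may depend on the past in any way.

For the success function (2), a direct calculation gives $h_i(X,y)=2y\sqrt{X/\delta}-y^2/\delta$ for $y\le\sqrt{\delta X}$. On this range the first two terms of (13) define a Gaussian weight centered at

$$\sqrt{\delta f(b)}-\delta\hat I/\sigma .\tag{14}$$

The rule is then close in form to the Gaussian actor of [1], with a mean that rises with backlog and falls linearly with interference.

## V. Convergence Properties of the IP Rule

*Theorem 2:* Assume A1 and A2 in the model of Section II, and let $\lambda$ be an interior point of $\Lambda$. Let all links use the IP rule, starting from any backlogs and powers. Then:

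1. the network is stable for every $\sigma>0$;
2. $\bar P\to P(\lambda)$ as $\sigma\to0$.

If the weights were frozen and the readings exact, (10) would make the rule a Gibbs sampler. The difficulty is that short queues change their weights much faster than this sampler mixes. We handle this by balancing probability flows across cuts, a device from the analysis of simulated annealing [18], [19]. Approximate product forms play a similar role in [8].

Dividing all powers and noise floors by $\sigma$ leaves the SIRs unchanged. We therefore take $\sigma=1$ until the end of the proof, and keep our estimates uniform in $\eta$. For a large number $M$, put

$$R=M^{3/2},\qquad T=\lceil e^{M^{9/4}}\rceil,\qquad \omega=e^{-M^{9/4}/2}.$$

Then $f(T)=O(M^{9/8})$. Let $S$ be the set of vectors whose coordinates are rungs in $[0,R]$. Its size is $N=O(\log^{2n}M)$. For $x\in S$ define the unnormalized weight

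$$\pi(x)=\exp\Big\{\Psi(x)-\sum_ix_i^{3/2}\Big\}.$$

Below, "for large $M$" means for all $M\ge M_0$, where $M_0$ depends only on $G$, the functions $s_i$, $\Delta$ and $\epsilon$.

*Lemma 1:* Let $\epsilon>0$. For large $M$, all $X\in[0,M^2]^n$ and all $\eta\in(0,M]^n$,

$$\max_{x\in S}\log\pi(x)\ge W^*-\epsilon M^2 .$$

*Proof:* Write $\Psi(v;X,\eta)$ to show the parameters. For $(X,\eta)\in[0,1]^{2n}$ let $\Psi^*(X,\eta)=\sup_v\Psi(v;X,\eta)$, which lies in $[0,n]$.

This function is continuous. It is Lipschitz in $X$ by (7), and it is lower semicontinuous as a supremum of continuous functions. It is convex and nonincreasing in $\eta$. For $0<a<1$, every $\eta'$ close enough to $\eta$ satisfies $\eta'\ge(1-a)\eta$. Hence $\Psi^*(X,\eta')\le\Psi^*(X,\eta)+an$, which gives upper semicontinuity.

By compactness, there are finitely many vectors $v^1,\dots,v^m$ such that, for each $(X,\eta)\in[0,1]^{2n}$, one of them attains $\Psi^*$ within $\epsilon/2$. Round each coordinate of $Mv^j$ down to the ladder, obtaining $x^j$. As $M\to\infty$ we have $x^j/M\to v^j$. Thus $x^j\in S$ for large $M$, and $\sum_i(x^j_i)^{3/2}=o(M^2)$.

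The claim now follows from the identity $\Psi(Mv;M^2X,M\eta)=M^2\Psi(v;X,\eta)$, the uniform continuity of $\Psi$ on compact sets, and Theorem 1. **Q.E.D.**

The next lemma shows that, over $T$ steps, the network nearly solves the centralized problem for the initial weights.

*Lemma 2:* Let $\epsilon>0$ and let $M$ be large. Suppose that $\eta_i\le M$ and $X_i:=f(b_i(0))\le M^2$ for all $i$. Put $\tilde p_i=\min(p_i,R)$. Then, for any initial powers,

$$\frac1T\sum_{t<T}\mathbb E\big[X\cdot s(p(t))-\eta\cdot\tilde p(t)\big]\ge W^*-\epsilon M^2,\tag{15}$$

$$\mathbb E\,[p_i(t)-\tilde p_i(t)]\le(1-1/n)^tp_i(0)+\omega\qquad(t\le T).\tag{16}$$

*Proof:* Throughout, $W$, $\Psi$ and $\pi$ refer to the fixed vector $X$. A backlog changes by at most one per step. By (12), every weight used in the first $T$ steps is within $f(T)$ of its initial value, and so is at most $2M^2$.

*Step 1: Large powers are rare.* In (13) the rung $0$ has weight one, so the normalizing sum is at least one. For large $M$,

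$$\sum_{y\in\mathcal L,\ y>R}y\,e^{2M^2-y^{3/2}}\le\omega .\tag{17}$$

Hence every draw $y$ satisfies $\mathbb E[y\mathbf 1\{y>R\}]\le\omega$ and $\Pr(y>R)\le\omega$, conditionally on its past.

With probability $(1-1/n)^t$, link $i$ has not been selected before time $t$. Otherwise $p_i(t)$ is its latest draw. Since later selections are independent of that draw, (16) follows.

Let $\mu(x)=T^{-1}\sum_{t<T}\Pr(p(t)=x)$ be the average occupation measure. The same reasoning gives

$$\mu(S^c)\le n(n/T+\omega)\le2n^2\omega .\tag{18}$$

*Step 2: Comparison with a reversible chain.* For $x,y\in S$ that differ only in coordinate $i$, let

$$Q(x,y)=\frac{\pi(y)}{n\sum_z\pi(z)},$$

where $z$ ranges over the elements of $S$ that agree with $x$ outside coordinate $i$. For other distinct $x,y$ put $Q(x,y)=0$. The *conductance* $c(x,y)=\pi(x)Q(x,y)$ is symmetric.

By (10), $Q$ is the rule (13) with frozen weights, exact readings, and rungs restricted to $[0,R]$. On these rungs, (7) shows that the true exponent in (13) differs from the frozen one by at most $f(T)+2R\Delta$. By (17), the remaining rungs change the normalizing sum by a factor of at most two.

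Therefore, for distinct $x,y\in S$ and any history with $p(t)=x$, $t<T$, the probability of moving to $y$ lies between $e^{-\xi}Q(x,y)$ and $e^{\xi}Q(x,y)$, where

$$\xi=2f(T)+4R\Delta+\log2 .$$

The ladder is sparse enough that

$$N\xi=O(M^{3/2}\log^{2n}M)=o(M^2).\tag{19}$$

*Step 3: Balance across cuts.* Put $\rho(x)=\mu(x)/\pi(x)$, and list $S$ in order of nonincreasing $\rho$, with values $\rho_1\ge\dots\ge\rho_N$. For $k<N$, let $A_k$ consist of the first $k$ states. Let $c_k$ be the total conductance between $A_k$ and $S\setminus A_k$.

On every sample path, the number of exits from $A_k$ exceeds the number of entries by at most one. An entry comes either from $S\setminus A_k$ or from $S^c$. Taking expectations over $T$ steps and using Step 2 and (18), we obtain

$$e^{-\xi}\rho_kc_k\le e^{\xi}\rho_{k+1}c_k+3n^2\omega .\tag{20}$$

*Step 4: The relevant cuts are not too thin.* Let $x^*$ maximize $\pi$ on $S$, and fix $x\in S$. By (7) and (10), setting one coordinate to zero multiplies $\pi$ by at least $e^{-M^2}$. It follows that each such move has $Q$-probability at least $e^{-M^2}/(nN)$.

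Join $x$ to the zero vector by zeroing its coordinates one at a time, and do the same for $x^*$. Since $\pi(x^*)\ge\pi(x)$, every edge of the resulting path from $x$ to $x^*$ has conductance at least $\theta\pi(x)$, where

$$\theta=e^{-nM^2}/(nN).$$

Hence $c_k\ge\theta\pi(x)$ whenever $A_k$ contains $x$ but not $x^*$.

Iterate (20) from the position of $x$ to that of $x^*$, and use $\rho(x^*)\le1/\pi(x^*)$. This gives

$$\mu(x)\le e^{2N\xi}\left(\frac{\pi(x)}{\pi(x^*)}+\frac{3n^2N\omega}{\theta}\right).\tag{21}$$

If $x$ does not precede $x^*$ in the list, then $\rho(x)\le\rho(x^*)$ and (21) is immediate.

*Step 5: Concentration.* Call $x\in S$ *bad* if $W(x)<W^*-\epsilon M^2/2$. By Theorem 1, $\log\pi(x)\le W(x)$. By Lemma 1, $\log\pi(x^*)\ge W^*-\epsilon M^2/4$. So every bad state has $\pi(x)/\pi(x^*)\le e^{-\epsilon M^2/4}$.

Moreover, $\omega/\theta=\exp\{-M^{9/4}/2+O(M^2)\}$. By (18), (19) and (21), the bad states and $S^c$ together have $\mu$-measure at most $e^{-\epsilon M^2/8}$ for large $M$.

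The expression $X\cdot s(p)-\eta\cdot\tilde p$ equals $W(p)$ on $S$ and is at least $-nMR$ everywhere. Since $W^*\le nM^2$, the left side of (15) is at least

$$W^*-\epsilon M^2/2-e^{-\epsilon M^2/8}(nM^2+nMR).$$

This proves (15) for large $M$. **Q.E.D.**

*Proof of Theorem 2:* Choose $\zeta>0$ such that $\lambda+\zeta\mathbf 1\in\Lambda$. Take $\epsilon=\zeta/4$ and a corresponding large $M_0$. Let $\eta_{\max}=\max_i\eta_i$.

For the analysis only, divide time into frames. A frame that starts with backlogs $b$ has

$$X_i=f(b_i),\qquad M^2=\max\{M_0^2,\ \eta_{\max}^2,\ \max_iX_i\},$$

and lasts the corresponding number $T$ of steps. Within a frame we count time from zero and condition on the history at its start. We write $\partial Z$ for the change in a quantity $Z$ over the frame.

*Drift over a frame.* Let $U=n\sum_i\int_0^{b_i}f(y)\,dy$. By (12),

$$\partial U\le n\sum_iX_i\,\partial b_i+n^2Tf(T).$$

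If $b_i(0)\ge T$, queue $i$ is nonempty at every step of the frame. Otherwise $X_i\le f(T)$. In both cases,

$$nX_i\,\mathbb E\,\partial b_i\le X_i\sum_{t<T}\mathbb E\big[\lambda_i-s(p(t))_i\big]+Tf(T).\tag{22}$$

Since $f(T)=o(M^2)$, (15) now gives

$$\mathbb E\Big[\partial U+\sum_{t<T}\eta\cdot\tilde p(t)\Big]\le T\,(X\cdot\lambda-W^*+2\epsilon M^2).$$

By (3) and (4), $W^*\ge X\cdot(\lambda+\zeta\mathbf 1)-P(\lambda+\zeta\mathbf 1)$. By the choice of $M$, $\sum_iX_i\ge M^2-M_0^2-\eta_{\max}^2$. Therefore

$$\mathbb E\Big[\partial U+\sum_{t<T}\eta\cdot\tilde p(t)\Big]\le T\,(K-\zeta M^2/2),\tag{23}$$

where

$$K=P(\lambda+\zeta\mathbf 1)+\zeta(M_0^2+\eta_{\max}^2).$$

*Summation over frames.* Suppose that $Z\ge0$ and $g\ge0$ are integrable functions of the state, and that for a constant $C\ge0$ every frame satisfies

$$\mathbb E\Big[\partial Z+\sum_{t<T}g(t)\Big]\le CT.\tag{24}$$

Sum (24) over the frames that start before a given time $t$. There are at most $t$ of them, and whether a frame is included is known at its start. During this period backlogs are at most $|b(0)|+t$, so each frame has length at most $\exp\{O((\log t)^{9/16})\}=o(t)$. Hence

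$$\sum_{u<t}\mathbb E\,g(u)\le Z(0)+C\,(t+o(t)),$$

and the long-run average of $\mathbb E\,g$ is at most $C$.

*Stability.* We have $|\partial U|\le2nTM^2$. By (23), a frame starting with backlogs $b$ satisfies

$$\mathbb E\Big[\partial(U^2)+\sum_{t<T}|b(t)|\Big]\le T\Big[2U(K-\zeta M^2/2)+4n^2TM^4+|b|+T\Big].$$

As $|b|\to\infty$, we have $M\to\infty$, $U/|b|\to\infty$ and $TM^4=|b|^{o(1)}$. The bracket on the right is thus negative for all but finitely many $b$, and so is bounded above. This is (24) with $Z=U^2$ and $g=|b|$, which proves part 1.

*Power.* For large $M$ we have $(1-1/n)^T\le1/2$. By (16),

$$\mathbb E\Big[2n\,\partial(\eta\cdot p)+\sum_{t<T}\eta\cdot(p(t)-\tilde p(t))\Big]\le2n^2M(R+\omega)+nMT\omega\le\zeta M^2T/2 .$$

Adding (23) gives (24) with $Z=U+2n\,\eta\cdot p$, $g=\eta\cdot p$ and $C=K$. Thus $\bar P\le K$.

We now restore $\sigma$. The change of units divided $\bar P$, $P$ and $\eta_{\max}^2$ by $\sigma^2$, while $M_0$ does not depend on $\sigma$. In the original units,

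$$\bar P\le P(\lambda+\zeta\mathbf 1)+\zeta\eta_{\max}^2+\zeta M_0^2\sigma^2 .$$

Let $\sigma\to0$ and then $\zeta\to0$. The continuity of $P$ and Proposition 1 give part 2. **Q.E.D.**

The cost in [1] is a weighted sum of power and backlog. Theorem 2 solves the corresponding control problem asymptotically when power is expensive.

*Corollary 1:* Under the hypotheses of Theorem 2, let $J^*(\alpha)$ be the infimum over centralized policies of the long-run average of $\mathbb E[\alpha\,\eta\cdot p+|b|]$. Let $J_\sigma(\alpha)$ be the same average under the IP rule. Then $\inf_\sigma J_\sigma(\alpha)/J^*(\alpha)\to1$ as $\alpha\to\infty$.

*Proof:* Proposition 1 gives $J^*(\alpha)\ge\alpha P(\lambda)$. Here $P(\lambda)>0$, because the $s_i$ are bounded and vanish continuously at zero. For fixed $\sigma$, $J_\sigma(\alpha)\le\alpha\bar P+\bar B$, where $\bar B$ is finite and independent of $\alpha$. Let $\alpha\to\infty$ and then $\sigma\to0$. **Q.E.D.**

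## VI. Other Channel Models

Without A1, the prices $q$ in (8) cannot be eliminated, but they can be carried by busy tones of the kind used in [20]. Let receiver $i$ emit a tone of power $q_i$ on a separate band with the same propagation gains. After removing the tone of its own receiver and adding the constant $\eta_i$, transmitter $i$ measures

$$I_i'=\eta_i+\sum_jG_{ji}q_j .$$

At the end of its slot, link $i$ draws $(p_i,q_i)=\sigma(y,z)$, with $(y,z)\in\mathcal L^2$, with probability proportional to

$$\exp\Big\{h_i\big(f(b),\sqrt{yz}\big)-(z\hat I+y\hat I')/\sigma-y^{3/2}-z^{3/2}\Big\}.\tag{25}$$

Both readings are nonnegative and have errors of at most $\Delta\sigma$.

*Theorem 3:* Under A2 alone, the conclusions of Theorem 2 hold for the rule (25) and every nonnegative gain matrix with zero diagonal. Here $\bar P$ counts the data power only.

*Proof:* Take the pair $(p_i,q_i)$ as the state of link $i$, replace $\Psi$ by $\Phi$, and include both damping terms in $\pi$. By (8), the terms of $\Phi$ that involve link $i$ are

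$$h_i\big(X_i,\sqrt{p_iq_i}\big)-q_iI_i-p_iI_i'.$$

This replaces (10), and (9) replaces Theorem 1. Like $\Psi$, the function $\Phi$ is continuous, homogeneous, Lipschitz in $X$, and affine and nonincreasing in $\eta$. So Lemma 1 is unchanged.

In Lemma 2, let $S$ require both coordinates of each pair to be rungs in $[0,R]$. Then $N=O(\log^{4n}M)$, and (19) remains $o(M^2)$. The bound (17) holds for large $M$ with the sum over pairs and $\max(y,z)$ as the multiplier. The value of $\xi$ is the same. Setting a pair to $(0,0)$ multiplies $\pi$ by at least $e^{-M^2}$, as required in Step 4. The remaining steps and the drift argument are identical. **Q.E.D.**

Next, consider the success function of [1] without fading. It violates A2 only at high SIR, and little is lost.

*Corollary 2:* Assume A1, and let $s_i(\gamma)=1-e^{-\gamma/\delta}$. Run the IP rule with $h_i$ computed from

$$\underline s(\gamma)=\begin{cases}1-e^{-\gamma/\delta},&\gamma\le\delta,\\ 1-\delta/(e\gamma),&\gamma>\delta.\end{cases}$$

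If $\lambda/0.92$ is an interior point of $\Lambda$, then the network is stable for every $\sigma$, and $\limsup_{\sigma\to0}\bar P\le P(\lambda/0.92)$.

*Proof:* Take $\delta=1$ by rescaling $\gamma$. The function $1-e^{-1/r}$ is convex for $r\ge1$, and $1-r/e$ is its tangent at $r=1$. So $\underline s$ satisfies A2. Also $\underline s\le s_i$, because $\gamma e^{-\gamma}\le1/e$.

The inequality $\underline s\ge0.92\,s_i$ reduces to

$$\phi(\gamma):=0.08\gamma+0.92\gamma e^{-\gamma}\ge1/e\qquad(\gamma\ge1).$$

On $[1,2]$, $\phi$ is concave and exceeds $0.4$ at both ends. On $[2,\infty)$ it is convex, with $\phi(3)>0.377$, $-0.012<\phi'(3)<0$ and $\phi'(3.5)>0$. Its minimum there exceeds $0.371>1/e$.

Thus $\lambda$ is interior to the capacity region for $\underline s$, and the minimum power for $\underline s$ is at most $P(\lambda/0.92)$. The proof of Theorem 2 uses the true success probabilities only in (22), where larger values help. Its stability and upper bound arguments therefore apply with $\underline s$. **Q.E.D.**

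## VII. Discussion

The potential shows how turn-taking arises. For the success function (2), every maximizer of $\Psi$ satisfies $p_i=(\sqrt{\delta X_i}-\delta I_i)^+$, and so lies in the range where $\Psi$ is quadratic. If $\delta G_{ij}>1$, this quadratic is strictly convex in the direction that moves power from link $i$ to link $j$. No maximizer then has both links active.

The gain from taking turns can be large. If all cross gains equal $g$, fixed powers support equal rates only up to a total of $n/(1+\delta g(n-1))$. The IP rule supports every total below one.

The same symmetry suggests why selfish learners might find such behavior. The ACFRL-2 algorithm of [1] explores by keeping its power above the nominal value for one run and below it for another. If all learners do so in step, each observes the effect on itself of a *common* change in power. For a multiplicative change, this selfish measurement is a preconditioned gradient of the network objective.

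*Proposition 2:* Assume A1, and let the $s_i$ be differentiable; A2 is not needed. Let $w_i(p)=X_is_i(p_i/I_i(p))-\eta_ip_i$ be the payoff of link $i$. For $p$ with positive coordinates, put

$$k_i=\frac1{\eta_i}\,\frac{d}{d\tau}w_i(e^\tau p)\Big|_{\tau=0}.$$

Then $\nabla W=Ak$, where $A=\operatorname{diag}(I_i/p_i)-G$ is positive definite. In particular, moving $p$ in the direction $k$ increases $W$ unless $\nabla W=0$.

*Proof:* Let $\gamma_i=p_i/I_i$ and $q_i=X_is_i'(\gamma_i)\gamma_i/I_i$. Under a common scaling, $d\gamma_i/d\tau=\gamma_i\eta_i/I_i$, so $k=q-p$. Differentiating (4) and using A1 gives $\nabla W=Aq-\eta$. By (1), $Ap=\eta$, so $\nabla W=Ak$. Finally, for $u\ne0$,

$$u^TAu=\sum_i\frac{\eta_iu_i^2}{p_i}+\frac12\sum_{i,j}G_{ij}p_ip_j\Big(\frac{u_i}{p_i}-\frac{u_j}{p_j}\Big)^2>0 .$$

**Q.E.D.**

The points with $k=0$ satisfy the first-order conditions of Roemer's Kantian equilibrium [21], and correlated experiments are known to produce cooperation between pricing algorithms [22]. Proposition 2 concerns exact derivatives in the static problem. It is not a convergence proof for ACFRL-2.

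Our results have several limits.

- We prove no useful delay bound, and the slowly growing weight $f$ makes the backlogs very large.
- Fast convergence in all networks should not be expected. Take (2) with $\delta=1$, $X_i=1$ and $\eta_i=1/2$, and let $G$ be the adjacency matrix of a graph. By Theorem 1 and the Motzkin–Straus theorem [23], $4W^*$ is the size of a largest independent set.
- We do not treat peak power limits or slots that all end at the same instant.
- For the unfaded success function of [1] we obtain 92% of the capacity region, not all of it.

## VIII. Conclusion

With symmetric gains, interference-convex success probabilities and no power cap, the centralized power allocation problem is exactly a pairwise problem. A transmitter's own interference reading then contains all that it needs to know about the harm it does to others. Under these assumptions and with unsynchronized exponential slots, one memoryless rule stabilizes every load in the interior of the capacity region. Its noise-weighted power can be brought arbitrarily close to the centralized minimum, at the cost of delay. In this setting, the implicit coordination observed in [1] is enough to reach the centralized limits on throughput and power.
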